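# Navigating on a Deadline in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time needed to identify the best policy of a Markov Decision Process from one trajectory is usually bounded in one of two ways: with probability $1-\delta$, or in expectation, where the benchmark is the lower bound $T_o\log(1/\delta)$ of Al Marjani, Garivier and Proutiere. We show that these guarantees conflict. On a fixed MDP with two states and two actions, every asymptotically optimal algorithm runs for more than $K\log(1/\delta)$ steps with probability at least $\delta^{1/2+o(1)}$, whatever the constant $K$. The exponent $1/2$ is exact. Coming within a factor $1+\eta$ of $T_o$ costs a factor $\Theta(1/\eta)$ in the high-probability bound. In bandits, the two guarantees are compatible. If optimality is only required for mean rewards in $[1/4,3/4]$, they are also compatible under a generative model, whereas navigation still forces a loss exponential in the number of states. Our analysis adds *deadline constraints* to the information and navigation constraints that define $T_o$.

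## 1 Introduction

An agent that explores an unknown system should stop early on average, and it should rarely stop late. Pure exploration has a theory for each requirement. PAC reinforcement learning bounds the stopping time with probability $1-\delta$. The information-theoretic approach bounds its expectation and seeks the exact constant in front of $\log(1/\delta)$. It is natural to hope that one algorithm will eventually offer both.

We study this question for best policy identification (BPI) along a single trajectory of a discounted MDP. Al Marjani, Garivier and Proutiere [AGP21] proved that the expected stopping time is asymptotically at least $T_o(\mathcal M)\log(1/\delta)$. Their algorithm MDP-NaS attains the constant $2U_o(\mathcal M)$, where $U_o\ge T_o$ is a tractable proxy. They also noted that the high-probability bound of MOCA [WSJ22], unlike their own bound, grows faster than $\log(1/\delta)$. This suggests two improvements: lowering $2U_o$ to $T_o$, and stopping within $O(\log(1/\delta))$ steps with probability $1-\delta$. Each is possible, but no algorithm achieves both.

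**Our contributions.**

- We exhibit a two-state MDP on which no asymptotically optimal algorithm has a high-probability bound of order $\log(1/\delta)$, and we determine the best tail exponent such algorithms can have there (Theorem 4).
- We show that the price of being $(1+\eta)$-optimal in expectation is of exact order $1/\eta$ (Theorem 5).
- We identify a second obstruction, due to navigation alone. It occurs on open sets of ergodic MDPs with constant gaps and mixing times. Its size is governed by the worst policy's probability of reaching a state, with bounds that match up to polynomial factors (Theorems 6 and 7).
- To prove these results, we characterize the best expected sample complexity under any prescribed high-probability bound, up to an additive polynomial term in that bound (Propositions 1 and 3).

### 1.1 Related work

**Bounds in expectation.** Asymptotically optimal best arm identification goes back to [GK16]. The approach was extended to MDPs with a generative model in [AP21] and to the online setting in [AGP21]. Kone and Jamieson [KJ26] recently obtained asymptotic optimality in episodic MDPs with Gaussian rewards.

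**Bounds with high probability.** Such bounds are standard in episodic MDPs, in both minimax [MDJ+21] and instance-dependent form [WSJ22]. In bandits, Balagopalan et al. [BNZJ25] design algorithms whose stopping time has an exponential tail. They list the high-probability behaviour of Track-and-Stop as unknown. We know of no earlier lower bound relating the two kinds of guarantees in MDPs.

**Fragility of optimal algorithms.** The closest work in spirit is that of Fan and Glynn [FG21], who show that regret-optimal bandit algorithms have heavy-tailed regret. Like them, and like the fixed-budget lower bounds of [KTH22, Deg23], we change measure towards an instance on which the algorithm's behaviour is known. In fixed-budget bandits, Li and Wan [LW26] show that tracking the optimal allocation can destroy the exponential decay of the error, and that a fixed share of uniform exploration restores it. Our upper bound in Theorem 5 uses similar time-sharing. Our obstructions, however, need at least two states, as Theorem 7(iii) shows.

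**Outline.** Section 2 gives the setting. Section 3 derives the lower bound, and Section 4 presents a matching algorithm. Section 5 contains the main results and a sketch of their proofs. Section 6 compares them with MDP-NaS and MOCA. Complete proofs are in the appendix.

## 2 Setting and notation

**Discounted MDPs.** There are $S$ states, $A\ge2$ actions and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. Playing a state-action pair $z$ yields a Bernoulli reward of mean $r_z\in[0,1]$ and an independent next state of law $p_z$. The joint law of this outcome is $\nu_z$.

As in [AGP21], $\mathbb M$ is the set of communicating MDPs with a unique optimal policy $\pi^\star$. We let $\mathbb M^\circ\subset\mathbb M$ consist of those whose mean rewards all lie in $[1/4,3/4]$.

**Problem-dependent quantities.** For a deterministic policy $\pi$ and a pair $z=(s,a)$ with $a\neq\pi(s)$, let $g^\pi_z(\mathcal M)=V^\pi_{\mathcal M}(s)-Q^\pi_{\mathcal M}(s,a)$. The policy $\pi$ is optimal if and only if all these gaps are nonnegative, and it is the only optimal policy if and only if they are all positive. The smallest gap of $\pi^\star$ is $\Delta_{\min}$. The diameter is $D$, with $D=1$ when $S=1$.

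**Two measures of sample complexity.** An algorithm $\mathbb A$ takes $\delta$ as input, follows one trajectory, stops at a time $\tau_\delta$ and returns a policy. All algorithms are required to be $\delta$-PC: on every MDP of $\mathbb M$, they stop and return $\pi^\star$ with probability at least $1-\delta$. With $L=\log(1/\delta)$ and $\kappa\in(0,1]$, define

$$\mathrm{Mean}_{\mathbb A}(\mathcal M)=\limsup_{\delta\to0}\frac{\mathbb E_{\mathcal M}[\tau_\delta]}{L},$$

$$\mathrm{PAC}^\kappa_{\mathbb A}(\mathcal M)=\inf\{b\ge 0:\ \mathbb P_{\mathcal M}(\tau_\delta>bL)\le\delta^\kappa\ \text{ for all small enough }\delta\}.$$

We omit $\kappa$ in the usual case $\kappa=1$. All our bounds hold for every initial state.

**Notation.** We write $\mathcal M\ll\mathcal M'$ if $\nu_z\ll\nu'_z$ for all $z$. In that case, for a nonnegative vector $n=(n_z)$ of mass $|n|=\sum_zn_z$, we set

$$I_{\mathcal M}(n,\mathcal M')=\sum_zn_z\,\mathrm{KL}(\nu_z\|\nu'_z).$$

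The set $\mathrm{Alt}(\mathcal M)$ contains the MDPs $\mathcal M'\gg\mathcal M$ in which $\pi^\star(\mathcal M)$ is not optimal. The Bernoulli divergence is $\mathrm{kl}$, and the total variation distance is $\mathrm{TV}$.

## 3 Sample complexity lower bound

We first recall the two kinds of constraints used in [AGP21]. The vector $n$ stands for the numbers of visits divided by $L$.

**Information constraints.** We call $n$ *sufficient* for $\mathcal M$ if $I_{\mathcal M}(n,\mathcal M')\ge1$ for every $\mathcal M'\in\mathrm{Alt}(\mathcal M)$.

**Navigation constraints.** We call $n\ge0$ a *flow* of $\mathcal M$ if $\sum_an_{sa}=\sum_zn_zp_z(s)$ for every state $s$.

By homogeneity, the characteristic time of [AGP21] is

$$T_o(\mathcal M)=\min\{|n|:\ n\text{ is a sufficient flow of }\mathcal M\}.$$

We call a minimizer an *optimal flow*. An algorithm is *asymptotically optimal* on a class of MDPs if $\mathrm{Mean}_{\mathbb A}\le T_o$ throughout that class. The default class is $\mathbb M$.

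**Deadline constraints.** A high-probability bound also restricts the order in which samples are collected. Let $B:\mathbb M\to[0,\infty]$. A *$(B,\kappa)$-schedule* of length $T$ for $\mathcal M$ is a path $(n(t))_{0\le t\le T}$ of nonnegative vectors with $|n(t)|=t$, whose increments are flows, whose endpoint is sufficient, and which satisfies

$$I_{\mathcal M}\big(n(B(\mathcal M')),\mathcal M'\big)\ge\kappa\quad\text{for all }\mathcal M'\in\mathbb M\text{ with }\mathcal M'\gg\mathcal M\text{ and }B(\mathcal M')<T.\tag{1}$$

Let $T^\kappa_B(\mathcal M)$ be the infimum of the lengths of these schedules. Then $T_B^\kappa\ge T_o$, with equality when $B\equiv\infty$.

**Proposition 1.** *If $\mathrm{PAC}^\kappa_{\mathbb A}\le B$ on $\mathbb M$, then every $\mathcal M\in\mathbb M$ satisfies*

$$\liminf_{\delta\to0}\frac{\mathbb E_{\mathcal M}[\tau_\delta]}{\log(1/\delta)}\ge T^\kappa_B(\mathcal M).$$

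*This remains true if $\delta$ is restricted, in both the hypothesis and the conclusion, to a sequence tending to $0$.*

**Remark 1.** Constraint (1) says that the algorithm may only continue past the deadline of $\mathcal M'$ once it has ruled out $\mathcal M'$. This applies even when $\mathcal M'$ has the same optimal policy as $\mathcal M$. The information constraints ignore such instances.

**Remark 2.** With a generative model, every nonnegative vector counts as a flow, and $T_o$ becomes the characteristic time of [AP21]. Asymptotic optimality then refers to that quantity. Sections 3 and 4 hold in this setting with the same proofs.

## 4 Algorithm

The algorithm estimates the MDP, attempts to confirm the estimate, and calls a conservative fallback if the attempt fails. This pattern is classical in sequential design [KS63] and in coding with feedback [YI79]. It serves to establish what is statistically possible, and we make no claim of computational efficiency.

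### 4.1 Fallback

**Lemma 2.** *There is an algorithm $\mathbb A_0$ with $\mathrm{Mean}_{\mathbb A_0}<\infty$ and $\mathrm{PAC}_{\mathbb A_0}+1\le B_0$ on $\mathbb M$, where $B_0(\mathcal M)$ is a fixed polynomial in $S,A,H,D$ and $1/\Delta_{\min}$.*

### 4.2 Sampling and stopping rules

Fix $B$ and $\kappa$. A *trial of horizon $h$* is a procedure that runs for at most $h$ steps and then either returns a policy or aborts. It is *safe* if, for every $\mathcal M'\in\mathbb M$ and every initial state:

- (a) it returns a wrong policy with probability at most $\delta/2$;
- (b) it runs for more than $(B(\mathcal M')+1)L$ steps with probability at most $\delta^\kappa/2$.

**Algorithm 1.**

1. Play uniformly random actions for $\lceil\sqrt L\rceil$ steps. If $L\le e$ or some pair is unvisited, go to step 3. Otherwise, let $\mathcal C$ be the set of MDPs whose laws $\nu_z$ have the same supports as the empirical laws and differ from them by at most $L^{-1/8}$ entrywise.
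2. Consider the safe trials of horizon at most $L\log L$ that abort with probability at most $1/\log L$, under every MDP of $\mathcal C$ and from every state. If there are any, run one of minimal horizon. If it returns a policy, stop and output that policy.
3. Run $\mathbb A_0$ from scratch with confidence parameter $\delta/2$.

Step 1 has finitely many outcomes, so the choice in step 2 raises no measurability issue.

**Proposition 3.** *Algorithm 1 is $\delta$-PC and satisfies $\mathrm{Mean}\le T^\kappa_B$ and $\mathrm{PAC}^\kappa\le B+B_0$ on $\mathbb M$.*

Taking $B\equiv\infty$ shows that asymptotically optimal algorithms exist.

## 5 Main results and sample complexity analysis

Let $\mathcal M_\gamma$ be the following MDP with two states. In each state, the action STAY keeps the state and pays a Bernoulli reward of mean $\gamma$. The action SWITCH moves to the other state and pays $0$. The diameter is $1$ and both gaps equal $\gamma$.

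**Theorem 4.**

*(i) Every asymptotically optimal algorithm has $\mathrm{PAC}(\mathcal M_\gamma)=\infty$. More precisely, for every $K>0$ and $\kappa\in(1/2,1]$,*

$$\mathbb P_{\mathcal M_\gamma}\big(\tau_\delta>K\log(1/\delta)\big)>\delta^\kappa\quad\text{for all small enough }\delta.$$

*(ii) For every $\kappa<1/2$, some asymptotically optimal algorithm has $\mathrm{PAC}^\kappa(\mathcal M_\gamma)<\infty$.*

*(iii) With a generative model and $\gamma\le1/25$, some asymptotically optimal algorithm has $\mathrm{PAC}(\mathcal M_\gamma)<\infty$.*

The next result gives the rate at which the high-probability bound deteriorates near optimality.

**Theorem 5.**

*(i) For every $\eta\in(0,1]$, some algorithm has $\mathrm{Mean}\le(1+\eta)T_o$ and $\mathrm{PAC}\le3B_0/\eta$ on $\mathbb M$.*

*(ii) For every $\gamma$ and every $\kappa\in(1/2,1]$, there is $c>0$ with the following property. If $\eta\in(0,c]$ and $\mathrm{Mean}_{\mathbb A}\le(1+\eta)T_o$ on $\mathbb M$, then $\mathrm{PAC}_{\mathbb A}^\kappa(\mathcal M_\gamma)\ge c/\eta$.*

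These lower bounds use rewards at the ends of $[0,1]$. Excluding such rewards makes a finite bound possible, but navigation keeps it large.

Let $\rho(\mathcal M)$ be the smallest nonzero probability, over deterministic policies and states $s,s'$, of visiting $s'$ within $S-1$ steps when starting from $s$. This probability is $1$ when $s=s'$.

**Theorem 6.** *Let $\gamma=1/2$, $A=2$, $S\ge2$ and $p\in(0,1/2]$. There is an ergodic MDP $\mathcal M_{S,p}\in\mathbb M^\circ$ in which all gaps equal $1/2$, every stationary policy has mixing time at most $2$, and $D$ and $T_o$ are $O(S)$ uniformly in $p$. Every algorithm that is asymptotically optimal on $\mathbb M^\circ$ satisfies*

$$\mathrm{PAC}(\mathcal M_{S,p})\ \ge\ \frac{1}{5p^{S-1}}\ \ge\ \frac1{20\,\rho(\mathcal M_{S,p})}.$$

*The first inequality holds throughout a neighbourhood of $\mathcal M_{S,p}$.*

**Theorem 7.**

*(i) Some algorithm is asymptotically optimal on $\mathbb M^\circ$ and satisfies, on $\mathbb M$,*

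$$\mathrm{PAC}\le B_0+\frac{26000\,S^2AH^7}{\rho\,\Delta_{\min}^2}.$$

*(ii) With a generative model, the same holds with $\rho$ replaced by $1$.*

*(iii) If $S=1$, some algorithm is asymptotically optimal on all of $\mathbb M$ and has $\mathrm{PAC}$ bounded by a polynomial in $A$, $H$ and $1/\Delta_{\min}$.*

### 5.1 Proof sketch

Each lower bound uses a *decoy*: a hard MDP $\mathcal N$ with the same optimal policy as the easy MDP $\mathcal M$. We show that nearly optimal flows of $\mathcal N$ gather less than $\kappa$ units of information against $\mathcal M$ before the deadline. The value $T_o(\mathcal N)$ is never computed. Instead, we modify a flow that gathers more information into a cheaper sufficient flow.

**A reward that cannot increase.** In the decoy of $\mathcal M_\gamma$, staying pays $1$ in the second state. This creates a near-tie in the first state, which takes arbitrarily long to resolve. Only an increase of the reward $1$ could reverse that near-tie, so resolving it requires no samples of this reward. Moreover, navigation forces many returns from the second state, so its SWITCH action is known almost exactly. An optimal algorithm therefore samples the reward $1$ only about $L/\log(1/\gamma^2)$ times. Under $\mathcal M_\gamma$, all these samples equal $1$ with probability about $\sqrt\delta$.

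**An overlooked shortcut.** In $\mathcal M_{S,p}$, a suboptimal action occasionally jumps to a random state. The decoy lacks this shortcut and must be explored along a slow chain. An optimal algorithm plays the suboptimal action just long enough to see that its reward is low. That is not long enough to establish that there is no shortcut.

**Upper bounds.** We decompose an optimal flow into recurrent classes of deterministic policies and serve them at equal speeds. If an easy MDP has not been ruled out by its deadline, a reflection of the rewards shows that the true MDP is easy too.

## 6 Comparison with MDP-NaS and MOCA

The guarantee of MDP-NaS reads $\mathrm{Mean}\le2U_o$. MOCA, which is designed for episodic MDPs, has a high-probability bound containing higher powers of $L$. Our results have three consequences for these two styles of guarantee.

1. The constant $2U_o$ can be lowered to $(1+\eta)T_o$, for any $\eta>0$, while adding a polynomial high-probability bound that is linear in $L$. At $\eta=0$, the superlinear growth that [AGP21] observed in MOCA's bound becomes unavoidable in the discounted setting.
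2. A finite-confidence guarantee of the form "$\tau_\delta\le f(\mathcal M)L+o(L)$ with probability $1-\delta$" implies $\mathrm{PAC}\le f$. No asymptotically optimal algorithm has such a guarantee, for any finite function $f$.
3. [AGP21] asked what role mixing times play in the sample complexity. For algorithms that are asymptotically optimal on $\mathbb M^\circ$, bounds on the mixing times, gaps, diameter and $T_o$ do not bound $f$, even with two states. A bound on $1/\rho$ is what is missing.

## 7 Conclusion

The characteristic time of online BPI can be attained in expectation, but only by giving up every high-probability bound of order $\log(1/\delta)$. Deadline constraints account for this loss and for its absence in bandits. Our results concern Bernoulli rewards and the limit $\delta\to0$. It remains open to remove the additive term $B_0$ in Proposition 3, to find the best polynomial factors in Theorems 5 and 7, and to treat $\varepsilon$-optimal policies.

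## A Sample complexity lower bound: proof of Proposition 1

Take a sequence $\delta\to0$ realizing the liminf, which we may assume finite. Let the algorithm continue with arbitrary actions after $\tau_\delta$. Let $N_z(k)$ count the plays of $z$ in the first $k$ steps, and let $N_{z,o}(k)$ count those with outcome $o$.

After linear interpolation, the paths $t\mapsto N(tL)/L$ are $1$-Lipschitz. The variables $\tau_\delta/L$ are tight. Along a subsequence, these paths and variables therefore converge jointly in law under $\mathbb P_{\mathcal M}$ to a pair $(n,T)$, for the topology of locally uniform convergence. By Fatou's lemma, $\mathbb E[T]$ is at most the liminf. It suffices to show that $n|_{[0,T]}$ is almost surely a schedule.

**Navigation.** The path $n$ is nondecreasing and $|n(t)|=t$. Each $N_{z,o}(k)-\nu_z(o)N_z(k)$ is a martingale with bounded increments. For fixed $t$, it is thus $o(L)$ in probability, uniformly over $k\le tL$. The numbers of arrivals at a state and departures from it differ by at most one. Hence every $n(t)$ is a flow, and so are the increments of $n$.

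**Change of measure.** Fix $\mathcal M'\gg\mathcal M$ in $\mathbb M$, and let $\Lambda_k$ be the log-likelihood ratio of $\mathcal M$ to $\mathcal M'$ after $k$ steps. The martingale estimate gives $\Lambda_k=I_{\mathcal M}(N(k),\mathcal M')+o(L)$ in the same sense. For a stopping time $\sigma$ and an event $E\subset\{\sigma<\infty\}$ determined at time $\sigma$,

$$\mathbb P_{\mathcal M}(E,\ \Lambda_\sigma\le vL)\le\delta^{-v}\,\mathbb P_{\mathcal M'}(E).$$

**Information.** Suppose $\mathcal M'\in\mathrm{Alt}(\mathcal M)$. Take $\sigma=\tau_\delta$, and let $E$ be the event that $\pi^\star(\mathcal M)$ is returned. For $v<1$, we get $\mathbb P_{\mathcal M}(\Lambda_{\tau_\delta}\le vL)\le\delta+\delta^{1-v}\to0$. So $I_{\mathcal M}(n(T),\mathcal M')\ge1$ almost surely.

**Deadlines.** For any $\mathcal M'\gg\mathcal M$ in $\mathbb M$ and $b>B(\mathcal M')$, take $\sigma=\lfloor bL\rfloor$ and $E=\{\tau_\delta>bL\}$. For $v<\kappa$, the right-hand side above is eventually at most $\delta^{\kappa-v}\to0$. The portmanteau theorem for open sets gives

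$$\mathbb P\big(T>b,\ I_{\mathcal M}(n(b),\mathcal M')<\kappa\big)=0.$$

**All constraints at once.** These constraints depend on $(b,\mathcal M')$ only through the point $(b,(\mathrm{KL}(\nu_z\|\nu_z'))_z)\in\mathbb R^{1+SA}$. For fixed $(n,T)$, the points that violate a constraint form an open set. Countable dense families of constraints therefore suffice, and almost surely all of them hold. Letting $b\downarrow B(\mathcal M')$ gives (1).

Finally, each gap $g^\pi_z$ is a nonzero linear function of the mean rewards. So any alternative can be moved into $\mathrm{Alt}(\mathcal M)\cap\mathbb M$ by an arbitrarily small change of its rewards. Hence $n(T)$ is sufficient. ∎

## B Algorithm

This appendix and the next use Lemmas 8 and 9, which are proved in Appendix D.

### B.1 Fallback: proof of Lemma 2

As in [TPVL21], we collect samples with an optimistic algorithm. We use Theorem 2 of [JOA10]: with probability at least $1-\alpha$, from any initial state, the regret of UCRL2 after $h>1$ steps is at most $34DS\sqrt{Ah\log(h/\alpha)}$.

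In phase $k\ge1$, put $\alpha=\delta8^{-k}/(S^2A)$, $\ell=\log(1/\alpha)$ and $h=\lceil2^k\ell\rceil$. For each pair $z$, run a fresh copy of UCRL2 for $h$ steps, with reward $1$ at $z$ and $0$ elsewhere. (If $S=1$, or with a generative model, sample $z$ directly.)

If every pair has received $\lceil2^{k/2}\ell\rceil$ samples in this phase, form the empirical MDP from that many first samples. Stop if it has a policy whose gaps all exceed $e_k=2H^2S\,2^{-k/4}$, and return that policy.

**Correctness.** By Hoeffding's inequality, outside an event of probability $4\delta8^{-k}$, all mean rewards and transition probabilities are estimated within $2^{-k/4}$. By Lemma 8(a), all gaps are then estimated within $e_k$. Summing over $k$ bounds the error probability by $\delta$.

**Duration.** The auxiliary reward has optimal gain at least $1/(D+1)\ge1/(2D)$, and $\log(h/\alpha)\le3\ell$. Suppose that $2^k\ge60000D^4S^2A$. Then, with probability at least $1-\alpha$, the run for $z$ collects at least $h/(4D)\ge\lceil2^{k/2}\ell\rceil$ samples of $z$.

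Let $k_0$ be the first such phase with $e_k<\Delta_{\min}/2$. The number $2^{k_0}$ is polynomially bounded. Given the past, each phase $k\ge k_0$ fails to stop with probability at most $5\delta8^{-k}\le\delta$. Phase $k_0$ ends by time $SA2^{k_0+1}L+O(1)$, and the later phases contribute $O(\delta L)$ to the expectation. ∎

### B.2 Proof of Proposition 3

Correctness follows from (a) and the correctness of $\mathbb A_0$. The bound on $\mathrm{PAC}^\kappa$ follows from (b) and Lemma 2, since step 1 takes $o(L)$ steps.

To bound the mean, fix $\mathcal M\in\mathbb M$ and a schedule $n$ of finite length $T$. We use a standard consequence of the Poisson equation. Under a stationary policy with positive entries and stationary distribution $\omega$,

$$\mathbb E\big[(N_{z,o}(k)-k\,\omega_z\nu_z(o))^2\big]=O(k).\tag{2}$$

This holds uniformly over initial states and over MDPs near $\mathcal M$, and $\omega$ depends continuously on the MDP. By (2) and Chebyshev's inequality, the event $G=\{\mathcal M\in\mathcal C\}$ has probability $1-O(L^{-1/4})$.

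**A candidate trial.** Fix $0<\varepsilon\le\min(1/2,1/(4T))$ and an integer $J\ge4T$. Let $\omega^u$ be the stationary distribution of the uniform policy, and set

$$t_j=jT/J,\qquad m_j=(1+\varepsilon)n(t_j)+\varepsilon t_j\,\omega^u.$$

The increment $m_j-m_{j-1}$ is a flow with positive entries. It is therefore proportional to the stationary distribution of the policy $\pi_j(a|s)\propto(m_j-m_{j-1})_{sa}$.

In block $j=1,\dots,J$, the trial plays $\pi_j$ for $\lceil(1+2\varepsilon)TL/J\rceil$ steps. At the end of the block, it aborts unless the counts since the start of the trial satisfy

$$|N_{z,o}-Lm_{j,z}\nu_z(o)|\le\zeta Lm_{j,z}\nu_z(o)\quad\text{for all }z,o.$$

Here $\zeta>0$ is a small constant chosen below. If all $J$ checks pass, the trial returns $\pi^\star(\mathcal M)$.

On $G$, every MDP of $\mathcal C$ has the same supports as $\mathcal M$ and lies within $2L^{-1/8}$ of it. By (2), the trial aborts under such an MDP with probability $O(1/L)$.

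**Safety.** Let $\mathcal M'\in\mathbb M$. If $\mathcal M\not\ll\mathcal M'$, the first check fails almost surely under $\mathcal M'$. For small $\delta$ this check occurs before time $L$, so (a) and (b) hold.

Now let $\mathcal M\ll\mathcal M'$. A trajectory that passes check $j$ only contains outcomes possible under $\mathcal M$. Since each $\nu_z$ has entropy at most $\log(2S)$, its log-likelihood ratio satisfies

$$\sum_{z,o}N_{z,o}\Big(\log\frac1{\nu'_z(o)}-\log\frac1{\nu_z(o)}\Big)\ge L\Big[(1-\zeta)I_{\mathcal M}(m_j,\mathcal M')-2\zeta|m_j|\log(2S)\Big].$$

Suppose that $I_{\mathcal M}(n(t_j),\mathcal M')\ge v$, where $v\in\{\kappa,1\}$. For $\zeta$ small enough, independently of $\mathcal M'$, the bracket is at least $(1+\varepsilon/2)v$. Check $j$ then passes under $\mathcal M'$ with probability at most $\delta^{(1+\varepsilon/2)v}$, which is below $\delta^v/2$ for small $\delta$.

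Taking $j=J$ and $v=1$ proves (a). For (b), first suppose $B(\mathcal M')<T$, and let $j\ge1$ be the first index with $t_j\ge B(\mathcal M')$. By (1), the bound applies with $v=\kappa$. Block $j$ ends by time $(1+2\varepsilon)t_jL+J$, which is at most $(B(\mathcal M')+1)L$ once $L\ge4J$. If instead $B(\mathcal M')\ge T$, the whole trial ends by time $(B(\mathcal M')+1)L$.

**Conclusion.** On $G$ and for small $\delta$, the candidate is eligible in step 2. The selected trial therefore has horizon at most $(1+2\varepsilon)TL+J$, and it aborts under $\mathcal M$ with probability at most $1/\log L$. Hence

$$\mathbb E_{\mathcal M}[\tau_\delta]\le\lceil\sqrt L\rceil+(1+2\varepsilon)TL+J+\mathbb P(G^c)L\log L+\Big(\mathbb P(G^c)+\frac1{\log L}\Big)O(L).$$

Divide by $L$, let $\delta\to0$ and then $\varepsilon\to0$, and take the infimum over schedules. ∎

## C Proofs of the main results

### C.1 The two-state example: proof of Theorems 5(ii) and 4(i)

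Call the states $x$ and $y$, and number the pairs as

$$z_1=(x,\text{STAY}),\quad z_2=(x,\text{SWITCH}),\quad z_3=(y,\text{SWITCH}),\quad z_4=(y,\text{STAY}).$$

Let $\mathcal M(r,\theta)$ be the MDP with the transitions of $\mathcal M_\gamma$ and mean rewards $(r,0,0,\theta)$. Its flows are the nonnegative vectors with $n_2=n_3$. Staying is strictly optimal at $x$ when $r>\gamma\theta$, and strictly suboptimal when $r<\gamma\theta$. The same holds at $y$ with $r$ and $\theta$ exchanged.

The decoy is $\mathcal N=\mathcal M(\gamma+d,1)$ for small $d>0$. Its optimal policy $\pi$ stays in both states, and its smallest gap is $dH$. Constant vectors are flows, so Lemma 8(b) gives $T_o(\mathcal N)\le8H^2/d^2$.

One obtains alternatives by lowering the reward of $z_1$ below $\gamma$, or by raising that of $z_2$ above $dH$. Every sufficient flow therefore satisfies

$$n_1\ge\frac1{\mathrm{kl}(\gamma+d,\gamma)},\qquad n_3=n_2\ge\frac1{\mathrm{kl}(0,dH)}.\tag{3}$$

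**Claim.** *Fix $\lambda\in(\gamma^2,\gamma)$ and let $\ell=1/\log(1/\lambda)$. For small enough $d$, every sufficient flow of $\mathcal N$ satisfies $n_4\le\ell+|n|-T_o(\mathcal N)$.*

*Proof.* It is enough to show that the flow $n'=(n_1,n_2,n_3,\ell)$ is sufficient. Let $I_{\mathcal N}(n',\mathcal M')<1$, and write $V$ and $Q$ for the value functions of $\pi$ in $\mathcal M'$. We show that both gaps of $\pi$ in $\mathcal M'$ are nonnegative.

By (3) and Pinsker's inequality, the laws of $z_1,z_2,z_3$ in $\mathcal M'$ tend to those in $\mathcal M_\gamma$ as $d\to0$, uniformly in $n$ and $\mathcal M'$. Hence

$$V(x)=\gamma H+o(1),\qquad Q(z_3)=\gamma^2H+o(1).$$

Moreover $\ell\log(1/r'_4)<1$, so $r'_4>\lambda$. The Bellman equation at $y$ gives $V(y)\ge\min(r'_4H,V(x))\ge\lambda H$ for small $d$. Thus $g^\pi_{z_3}(\mathcal M')>0$.

Let $\alpha=o(1)$ and $\beta=1-o(1)$ be the probabilities that $z_1$ and $z_2$ lead to $y$ in $\mathcal M'$. The Bellman equation at $x$ gives

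$$g^\pi_{z_2}(\mathcal M')=r'_1-r'_2-\gamma(\beta-\alpha)\,\frac{(1-\gamma)V(y)-r'_1}{1-\gamma+\gamma\alpha}.$$

This depends on the law of $z_4$ only through $V(y)$, and it decreases in $V(y)$. Let $\mathcal M''$ be $\mathcal M'$ with the law of $z_4$ restored to that of $\mathcal N$. In $\mathcal M''$ the value of $y$ is $H$, the largest possible. Also $I_{\mathcal N}(n,\mathcal M'')<1$, so $\mathcal M''$ is not an alternative. Therefore $g^\pi_{z_2}(\mathcal M')\ge g^\pi_{z_2}(\mathcal M'')\ge0$. ∎

**Proof of Theorem 5(ii).** Since $\kappa>1/2$, we can choose $\lambda$ so that $\ell\log(1/\gamma)=\kappa-2\zeta$ with $\zeta>0$. Let $b=\mathrm{PAC}^\kappa_{\mathbb A}(\mathcal M_\gamma)$. By Proposition 1 with $B=\mathrm{PAC}^\kappa_{\mathbb A}$, the decoy has a schedule of length $T\le(1+2\eta)T_o(\mathcal N)$.

We have $\mathcal N\ll\mathcal M_\gamma$, and the two MDPs differ only at $z_1$ and $z_4$. If $b<T$, then (1), the bound $n_1(b)\le b$ and the claim give

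$$\kappa\le b\,\mathrm{kl}(\gamma+d,\gamma)+\big(\ell+2\eta T_o(\mathcal N)\big)\log(1/\gamma).$$

If $b\ge T$, the same inequality follows from (3). So there is a constant $C=C(\gamma)$ such that, for all small $d$,

$$2\zeta\le C\,(bd^2+\eta/d^2).$$

For small $\eta$ we may take $d^2=C\eta/\zeta$, which gives $b\ge\zeta^2/(C^2\eta)$. ∎

**Proof of Theorem 4(i).** Suppose that $\mathbb P_{\mathcal M_\gamma}(\tau_\delta>KL)\le\delta^\kappa$ along a sequence $\delta\to0$. The preceding argument, applied along that sequence, gives $K\ge c/\eta$ for every small $\eta>0$. This is impossible. ∎

### C.2 Sharpness: proof of Theorem 4(ii) and (iii)

Take $\kappa<1/2$ in the online case and $\kappa=1$ in the generative case. Let $B_j$ equal $2j$ at $\mathcal M_\gamma$ and $\infty$ elsewhere. By Proposition 3, it suffices to find an integer $j$ with $T^\kappa_{B_j}=T_o$ on $\mathbb M$.

Constraint (1) only concerns MDPs $\mathcal N\ll\mathcal M_\gamma$, and these are of the form $\mathcal M(r,\theta)$. Given an optimal flow $n$ of such an MDP, consider the path that first collects $\min(n_1,j)$ and $\min(n_4,j)$ on the two loops and then collects the rest.

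Suppose that, for every $j$, this path violates (1) for some $\mathcal N_j=\mathcal M(r_j,\theta_j)$. Writing $n$ for the optimal flow of $\mathcal N_j$, we have

$$T_o(\mathcal N_j)>2j,\qquad\min(n_1,j)\,\mathrm{kl}(r_j,\gamma)+\min(n_4,j)\,\mathrm{kl}(\theta_j,\gamma)<\kappa.\tag{4}$$

By symmetry and compactness, we may assume that $r_j\le\theta_j$ and $(r_j,\theta_j)\to(r,\theta)$. Staying is then optimal at $y$. The two gaps are at least $|r_j-\gamma\theta_j|$ and $\theta_j$. By (4) and Lemma 8(b), their minimum tends to $0$, so $r=\gamma\theta$.

Next, $n_1\to\infty$, because changing $r_j$ alone gives an alternative with vanishing divergence. Indeed, if $\theta>0$, we can move $r_j$ just across $\gamma\theta_j$. If $\theta=0$, we can raise it to $2\theta_j/\gamma$. Now (4) forces $r=\gamma$, hence $\theta=1$, and

$$\limsup_j n_4\le\frac{\kappa}{\log(1/\gamma)}.\tag{5}$$

**Online case.** Lowering $\theta_j$ below $\gamma r_j$ gives an alternative. Hence $\liminf n_4\ge1/\log(1/\gamma^2)$, which contradicts (5).

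**Generative case.** Here (5) gives $\limsup n_4\le1/\log25$. Changing the rewards of $z_4$ and $z_3$ to $1/5$ and $0.21$ gives an alternative, because $H/5<0.21$. Hence

$$\liminf_j n_3\ge\frac{1/2}{\log(1/0.79)}>2.$$

Consider $n'=(n_1,n_2,1,1)$. If $I_{\mathcal N_j}(n',\mathcal M')<1$, then $r'_4(1-r'_3)\ge e^{-1}-o(1)$. The AM–GM inequality gives

$$r'_4-r'_3\ge2e^{-1/2}-1-o(1)>\gamma H,$$

so the gap of $z_3$ in $\mathcal M'$ is positive. By Lemma 9, $n'$ is sufficient for large $j$. Since $|n'|<|n|$, this contradicts the optimality of $n$. ∎

**Remark 3.** A generative model does not remove the effect of extreme rewards on every instance. In that setting, the claim of C.1 holds with $\ell$ replaced by $\ell+C'$, by using $n'=(n_1,n_2,n_3+C',\ell)$ for a large constant $C'$. The same proof then gives $\mathrm{PAC}(\mathcal M(\gamma,\theta))=\infty$ for asymptotically optimal algorithms when $\theta<1$ is close enough to $1$. So Theorem 7(ii) does not extend to optimality on all of $\mathbb M$.

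### C.3 Time-sharing: proof of Theorem 5(i)

Take $\kappa=1$ and $B=(1+1/\eta)B_0$. Fix $\mathcal M$ and an optimal flow $n^\star$. Proposition 1, applied to $\mathbb A_0$, gives a $(B_0,1)$-schedule $n^0$ of length $T'\ge T_o$. Define

$$n((1+\eta)t)=\frac t{T_o}\,n^\star+n^0(\eta t),\qquad0\le t\le T_o.$$

The increments of this path are flows and its endpoint is sufficient. If $B(\mathcal M')=(1+\eta)t$ with $t<T_o$, then $\eta t=B_0(\mathcal M')<T'$. So the path inherits (1) from $n^0$. Hence $T^1_B\le(1+\eta)T_o$, and Proposition 3 concludes, since $B+B_0\le3B_0/\eta$. ∎

### C.4 The overlooked shortcut: proof of Theorem 6

**Construction.** The states are $0,\dots,S-1$. In every state, action $1$ has mean reward $3/4$ and action $2$ has mean reward $1/4$. Let $z=(0,2)$.

In the decoy $\mathcal N$, a pair at a state $s<S-1$ leads to $s+1$ with probability $p$, except that for $z$ this probability is $p/2$. All remaining probability goes to state $0$, and state $S-1$ always leads to $0$.

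The MDP $\mathcal M_{S,p}$ differs from $\mathcal N$ only at $z$. With probability $q=1/1000$ this pair jumps to a uniformly random state, and otherwise it behaves as in $\mathcal N$.

**Properties.** Both MDPs are ergodic and have a constant optimal value function, so all gaps equal $1/2$. Every pair leads to $0$ with probability at least $1/2$. Under any stationary policy, the law of the state is thus within $1/4$ of stationarity in total variation after two steps.

In $\mathcal M_{S,p}$, playing action $2$ twice reaches any given state with probability at least $q/(2S)$, so $D\le4S/q$. The uniform policy gives every pair stationary mass at least $q/(8S)$, so $T_o=O(S)$ by Lemma 8(b). Finally, any state can be reached in at most $S-1$ steps by advancing, after one return to $0$ if needed. This gives $\rho\ge p^{S-1}/4$.

**The decoy is hard.** In a flow of $\mathcal N$, the mass at state $s+1$ is at most $p$ times the mass at $s$. By Lemma 8(c), a sufficient flow has mass at least $1/5$ at state $S-1$. Hence $T_o(\mathcal N)\ge1/(5p^{S-1})$.

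**Nearly optimal flows rarely use $z$.** Let $n$ be a sufficient flow of $\mathcal N$ with $n_z\ge384$. Define $n'$ by lowering $n_z$ to $128$ and adding $(n_z-128)/2\ge128$ to $n_{(0,1)}$. The traffic from $0$ to $1$ is unchanged, so $n'$ is a flow.

Let $I_{\mathcal N}(n',\mathcal M')<1$. By Pinsker's inequality, the laws of both pairs at state $0$ move by at most $1/16$ in total variation. Since $\gamma H=1$,

$$g_z^{\pi^\star}(\mathcal M')\ge\frac12-\frac18-\Big(\frac p2+\frac18\Big)\ge0.$$

By Lemma 9, $n'$ is sufficient. Consequently $|n|\ge T_o(\mathcal N)+128$.

**Conclusion.** By Proposition 1 with $B=\mathrm{PAC}_{\mathbb A}$, the decoy has a schedule of length $T<T_o(\mathcal N)+128$. This schedule has $n_z(T)<384$, so

$$I_{\mathcal N}(n(T),\mathcal M_{S,p})\le384\log\frac1{1-q}<0.4.$$

By continuity of the divergences, $I_{\mathcal N}(n(T),\mathcal M')<1$ for all $\mathcal M'$ in a neighbourhood of $\mathcal M_{S,p}$ that does not depend on the schedule. For these MDPs, (1) can only hold if $B(\mathcal M')\ge T\ge T_o(\mathcal N)$. ∎

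### C.5 Meeting the deadlines: proof of Theorem 7

**(i)** Let $B=26000\,S^2AH^7/(\rho\Delta_{\min}^2)$. By Proposition 3, it suffices to show that $T^1_B(\mathcal N)=T_o(\mathcal N)$ for every $\mathcal N\in\mathbb M^\circ$.

An optimal flow of $\mathcal N$ can be written as $n^\star=\sum_{i}w_i\mu_i$ with at most $SA$ terms, where $\mu_i$ is the stationary state-action distribution of a recurrent class of a deterministic policy $\pi_i$. To see this, choose an action of positive mass at each state of positive mass. These states form a closed set, so they contain a recurrent class. Subtracting the largest possible multiple of its stationary distribution leaves a flow with smaller support.

Set

$$m(u)=\sum_i\min(u,w_i)\,\mu_i.$$

Parametrized by its mass, this is a path of length $T_o(\mathcal N)$ whose increments are flows. It remains to check (1).

Fix $\mathcal M\gg\mathcal N$ in $\mathbb M$, and put

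$$\Delta=\Delta_{\min}(\mathcal M),\qquad\rho=\rho(\mathcal M),\qquad w=\frac{8H^4}{\Delta^2},\qquad u_0=\frac{8S}\rho,\qquad u_1=\frac{2Sw}\rho\ge u_0.$$

We have $|m(u_1)|\le SAu_1\le B(\mathcal M)$. So it suffices to assume that $I_{\mathcal N}(m(u_1),\mathcal M)<1$ and to deduce that $T_o(\mathcal N)\le B(\mathcal M)$.

**Step 1: unfinished pairs are well sampled.** Let $u\in[u_0,u_1]$. We show that every pair $z$ has $m_z(u)=n^\star_z$ or $m_z(u)\ge u\rho/(2S)$.

If $m_z(u)<n_z^\star$, some index $i$ has $w_i>u$ and $\mu_i(z)>0$. For this index, $I_{\mathcal N}(\mu_i,\mathcal M)<1/u$. Run $\pi_i$ for $S-1$ steps from the state marginal of $\mu_i$. The divergence between the laws of this trajectory under $\mathcal N$ and $\mathcal M$ is $(S-1)I_{\mathcal N}(\mu_i,\mathcal M)<\rho/8$.

Let $E$ be the event that the state of $z$ is visited. Under $\mathcal N$, this state is reachable within $S-1$ steps from every state of the class. The same is then true under $\mathcal M$, so $\mathbb P_{\mathcal M}(E)\ge\rho$. Since $\mathrm{kl}(a,b)\ge b/8$ for $a\le b/2$, the data-processing inequality forces $\mathbb P_{\mathcal N}(E)\ge\rho/2$. On the other hand, $\mathbb P_{\mathcal N}(E)\le S\mu_i(z)$. Hence $m_z(u)\ge u\mu_i(z)\ge u\rho/(2S)$.

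**Step 2: a hybrid MDP.** Let $\mathcal N_1$ agree with $\mathcal M$ on the pairs where $m_z(u_1)=n^\star_z$, and with $\mathcal N$ elsewhere. Then $I_{\mathcal N}(n^\star,\mathcal N_1)<1$, so $\pi^\star(\mathcal N)$ is optimal in $\mathcal N_1$.

On the remaining pairs, Step 1 gives $m_z(u_1)\ge w$, so their divergences are below $1/w$. By Lemma 8(a), all gaps of $\pi=\pi^\star(\mathcal M)$ in $\mathcal N_1$ are at least $\Delta-H^2\sqrt{2/w}=\Delta/2$. It follows that $\pi^\star(\mathcal N)=\pi$.

**Step 3: reflection.** Let $\xi$ be the vector of Lemma 8(a) for $\mathcal N$, $\mathcal N_1$ and $\pi$. Let $\mathcal N_2$ have the transitions of $\mathcal N$ and the mean rewards $r_z-\xi_z/(8H)$, which lie in $[1/8,7/8]$.

By Lemma 8(a) and the inequality $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, each pair's divergence from $\mathcal N$ to $\mathcal N_2$ is at most its divergence from $\mathcal N$ to $\mathcal N_1$. Thus $\mathcal N_2$ is not an alternative either. Gaps are linear in the rewards, so

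$$0\le g^\pi_z(\mathcal N_2)=g^\pi_z(\mathcal N)-\frac{g^\pi_z(\mathcal N_1)-g^\pi_z(\mathcal N)}{8H}.$$

This gives $\Delta_{\min}(\mathcal N)\ge\Delta/(2(8H+1))\ge\Delta/(18H)$.

**Step 4: a cheap sufficient flow.** The flow $m(u_0)$ has mass at most $8S^2A/\rho$. By Step 1 and Lemma 8(c), its entries are at least $1/(5H)$. By Lemma 8(b), multiplying it by $5H\cdot2H^4(18H/\Delta)^2$ makes it sufficient. Therefore

$$T_o(\mathcal N)\le\frac{25920\,S^2AH^7}{\rho\Delta^2}\le B(\mathcal M).$$

**(ii)** Take the $\mu_i$ to be point masses, so that $m_z(u)=\min(u,n_z^\star)$. Step 1 then holds with $\rho=1$, and the rest is unchanged.

**(iii)** Steps 1 and 2 did not use the assumption $\mathcal N\in\mathbb M^\circ$. It remains to deduce from them a polynomial bound on $T=T_o(\mathcal N)$. We then take $B(\mathcal M)$ to be the larger of that bound and $Au_1$. We may assume $T\ge1$.

Let $r_1>r_2$ be the two largest means of $\mathcal N$, and put $d=r_1-r_2$ and $v=r_2+d/(4T)$. Moving both means to $v$ gives a limit of alternatives, so

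$$n^\star_1\,\mathrm{kl}(r_1,v)+n^\star_2\,\mathrm{kl}(r_2,v)\ge1.$$

The Bernoulli law of mean $v$ is a mixture of the two arms, with weight $1/(4T)$ on the first. Hence

$$\mathrm{kl}(r_2,v)\le\frac1{2T},\qquad\mathrm{kl}(r_1,v)\le(r_1-v)\log\frac{r_1}v+v\log\frac{r_1}v\le d\log(4eT).$$

Since $n_2^\star\le T$, we get $n^\star_1\ge1/(2d\log(4eT))$. The symmetric argument gives the same bound for $n^\star_2$. Pinsker's inequality and Step 2 now yield

$$\Delta/2\le d+2\sqrt{d\log(4eT)}\le3\sqrt{d\log(4eT)}.$$

Lemma 8(b) gives $d\le H^2\sqrt{2A/T}$. Hence $\sqrt T/\log(4eT)\le36H^2\sqrt{2A}/\Delta^2$, which bounds $T$ polynomially. ∎

## D Technical lemmas

Part (a) of the next lemma is a form of the classical simulation lemma.

**Lemma 8.**

*(a) For two MDPs $\mathcal M,\mathcal M'$ and a deterministic policy $\pi$, let $\xi_z=r'_z-r_z+\gamma(p'_z-p_z)\cdot V^\pi_{\mathcal M'}$. Then $Q^\pi_{\mathcal M'}$ is the $Q$-function of $\pi$ for the transitions $p$ and the rewards $r+\xi$. Moreover,*

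$$|\xi_z|\le|r'_z-r_z|+\gamma H\,\mathrm{TV}(p_z,p'_z)\le H\min\Big(1,\sqrt{\mathrm{KL}(\nu_z\|\nu'_z)/2}\Big),$$

*and $|g^\pi_z(\mathcal M')-g^\pi_z(\mathcal M)|\le2H\|\xi\|_\infty$.*

*(b) If $\mathcal M\in\mathbb M$ and $\min_zn_z\ge2H^4/\Delta_{\min}^2$, then $n$ is sufficient.*

*(c) If $\mathcal M\in\mathbb M^\circ$ and $n$ is sufficient, then $\min_zn_z\ge1/(5H)$.*

*Proof.* (a) The Bellman equation of $\mathcal M'$ reads $Q^\pi_{\mathcal M'}(z)=r_z+\xi_z+\gamma p_z\cdot V^\pi_{\mathcal M'}$, which is the first statement. The bounds follow from $0\le V^\pi_{\mathcal M'}\le H$, the identity $1+\gamma H=H$, and Pinsker's inequality.

(b) If $I_{\mathcal M}(n,\mathcal M')<1$, every divergence is below $\Delta_{\min}^2/(2H^4)$. By (a), every gap of $\pi^\star$ changes by less than $\Delta_{\min}$, so $\mathcal M'$ is not an alternative.

(c) Given $z$, choose another pair $z'$ at the same state so that one of the two is optimal. Replace $p_z$ by $(1-\varepsilon)p_{z'}+\varepsilon p_z$, where $\varepsilon=1/(8H)$. Replace $r_z$ by $1/8$ if $z$ is optimal, and by $7/8$ otherwise. The formerly suboptimal pair now has gap at most $-1/8+\gamma H\varepsilon<0$, so this MDP is an alternative. It differs from $\mathcal M$ only at $z$, where the divergence is at most $\log(1/\varepsilon)+\log8=\log(64H)\le5H$. ∎

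**Lemma 9.** *Let $n$ be sufficient for $\mathcal M\in\mathbb M$, and let $z$ be a pair not used by $\pi^\star=\pi^\star(\mathcal M)$. Let $n'\ge0$ satisfy $n'_y\ge n_y$ for all $y\neq z$. If $g_z^{\pi^\star}(\mathcal M')\ge0$ whenever $I_{\mathcal M}(n',\mathcal M')<1$, then $n'$ is sufficient.*

*Proof.* Let $I_{\mathcal M}(n',\mathcal M')<1$, and let $\mathcal M''$ be $\mathcal M'$ with the law of $z$ restored to that of $\mathcal M$. Then $I_{\mathcal M}(n,\mathcal M'')<1$, so all gaps of $\pi^\star$ in $\mathcal M''$ are nonnegative. Since $\pi^\star$ does not use $z$, the gaps of the other pairs are the same in $\mathcal M'$ and $\mathcal M''$. The gap of $z$ in $\mathcal M'$ is nonnegative by assumption. Hence $\mathcal M'\notin\mathrm{Alt}(\mathcal M)$. ∎
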